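# An Exact Comparison of Client Sampling Schemes in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Client sampling schemes for federated learning (FL) are usually ranked through upper bounds involving the variance and covariance of the aggregation weights. Such bounds do not tell which scheme reaches the lower loss on a given problem. In this work, we settle this comparison for smooth convex clients. For any two unbiased schemes, we determine the set of all pairs of limiting losses that FedAvg can produce. The set depends only on the traces and the matrix fidelity of two noise covariances, up to an error that vanishes with the learning rate uniformly in the dimension and the condition number. It follows that a scheme is at least as good as another on every convex problem if and only if its centered weight covariance is a *scalar multiple*, at most one, of the other. In every other case it can be worse by an arbitrary factor, even if its covariance is smaller in every direction. In particular, Clustered sampling can be arbitrarily worse than Multinomial Distribution (MD) sampling, while random group sampling dominates MD sampling for all data ratios.

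## 1 Introduction

In federated averaging (FedAvg) [McMahan et al., 2017], a server repeatedly aggregates the local work of a random subset of clients. With a constant learning rate, this randomness keeps the global model away from the optimum, and the expected excess loss settles at a *floor*. Unbiased sampling schemes share the same mean update, but their floors differ.

Fraboni et al. [2022] proposed a general way of choosing among them. They bound the convergence of FedAvg in terms of the variances of the aggregation weights and of a covariance parameter. Comparing these bounds, they recommend Uniform sampling when clients have equal importance and MD sampling otherwise, and they find that Clustered sampling improves on MD sampling. Much of the work on sampling design follows the same principle, namely that less variance is better [Fraboni et al., 2021; Chen et al., 2022].

A smaller upper bound need not mean a smaller loss. The principle is justified when the loss is nearly quadratic over the region explored by the iterates. For a general convex loss, the stationary law of the iterates has no closed form. To our knowledge, it was not even known whether sampling more clients lowers the floor in that generality.

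Our main result describes exactly which pairs of floors two schemes can have on the same problem. It has three consequences.

- Shrinking the weight covariance by a scalar factor never raises the floor, to leading order. With a rescaled learning rate, the same is true of the averaged loss at every horizon.
- No other change of covariance has this guarantee. Schemes with pairwise non-proportional covariances can be ranked in any order, with arbitrarily large ratios, and tuning the learning rate does not remove the reversal.
- The largest amount by which one scheme can lose to another has a closed form.

Section 2 introduces the setting and earlier work. Section 3 states the results (Theorems 1 and 2) and applies them to standard schemes. Section 4 gives an example with four clients. All proofs are in the appendices.

## 2 Background

### 2.1 Server aggregation and loss floor

There are $n$ clients with losses $\mathcal L_i:\mathbb R^d\to\mathbb R$ and importances $p_i>0$ summing to one. The global loss is $\mathcal L=\sum_i p_i\mathcal L_i$, and $\theta^*$ denotes a minimizer. At round $t$, client $i$ obtains $\theta_i^{t+1}$ from $\theta^t$ by $K$ gradient steps of size $\eta_l$. The server then sets
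$$
\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i^t(\theta_i^{t+1}-\theta^t),\tag{1}
$$
where $\eta_g\ge1$ and $\omega_i^t=0$ for clients that are not sampled. The effective learning rate is $\eta=K\eta_g\eta_l$.

Local gradients are exact, so that client sampling is the only source of noise. For $K=1$, local minibatches are covered by regarding each data point as a client.

A *run* is a sampling scheme together with a choice of $K,\eta_l,\eta_g$. Its averaged excess loss and its floor are
$$
\ell(T)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathcal L(\theta^t)-\mathcal L(\theta^*)\big],\qquad \ell=\lim_{T\to\infty}\ell(T).
$$
For strongly convex clients and a small learning rate, the floor exists and does not depend on $\theta^0$ (Lemma 2).

### 2.2 Unbiased client samplings

**Definition 1 (Sampling Scheme).** A scheme is the law of a bounded random vector $\omega\in[0,\infty)^n$ with $\mathbb E\omega=p$. The vectors $\omega^t$ are independent copies of $\omega$. With $\bar\omega=\sum_i\omega_i$, the *centered covariance* of the scheme is
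$$
C=\operatorname{Cov}(\omega-\bar\omega p).
$$

When the weights sum to one, $C$ is their ordinary covariance.

Fraboni et al. [2022] study the schemes for which $\operatorname{Cov}(\omega_i,\omega_j)=-\alpha p_ip_j$ whenever $i\ne j$. For these schemes, $C$ is a linear function of their coefficients $\gamma_i=\operatorname{Var}(\omega_i)+\alpha p_i^2$. This function is injective when $n\ge3$ (Appendix A). Table 1 lists the main examples, with $m$ sampled clients.

| Sampling | Selection | $\gamma_i$ |
|---|---|---|
| MD | $m$ independent draws from $p$ | $p_i/m$ |
| Uniform | a uniform subset of size $m$ | $\frac{n(n-m)}{m(n-1)}p_i^2$ |
| Binomial | each client independently, with probability $m/n$ | $\frac{n-m}{m}p_i^2$ |
| Random groups | one draw in each of $m$ random groups | $\alpha_{RG}\,p_i$ |

*Table 1: Coefficients determining the centered covariance.*

**Random group sampling** is due to Rao et al. [1962]. At each round, the clients are split uniformly at random into $m$ groups whose sizes differ by at most one. One client is drawn in each group with probability proportional to $p_i$, and its weight is the total importance of its group. For $2\le m\le n$ we have $\alpha_{RG}<1/m$.

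**Clustered sampling** [Fraboni et al., 2021] makes one independent draw, of weight $1/m$, from each of $m$ fixed distributions whose average is $p$.

### 2.3 Previous comparisons of sampling schemes

Upper bounds that depend on the sampling scheme are given by Gower et al. [2019], Li et al. [2020] and Fraboni et al. [2022]. In survey sampling, designs are compared with MD sampling in the Loewner order $\preceq$ of their covariances [Chauvet and Ruiz-Gazen, 2017]. Wang and Li [2026] obtain sharp bounds in this order for unbiased sparsification. These Loewner comparisons concern a single aggregation.

Comparisons of whole trajectories usually rely on linearization at the optimum. For a fixed regular problem and a vanishing learning rate, the floor is asymptotically proportional to the gradient variance at the optimum [Pflug, 1986; Dieuleveut et al., 2020]. Hu et al. [2022] transfer the Loewner order to the limiting covariance of SGD. How small the learning rate must be for such results to apply depends on the problem.

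Our bounds require the learning rate to be small only relative to the smoothness constant. The order that emerges is different from the Loewner order.

## 3 Comparison Guarantees

### 3.1 Loss floors with respect to client sampling

**Assumption 1 (Convexity and Smoothness).** Every $\mathcal L_i$ is convex with an $L$-Lipschitz gradient, and $\mathcal L$ has a minimizer $\theta^*$.

Let $G$ be the matrix with columns $g_i=\nabla\mathcal L_i(\theta^*)$, so that $Gp=0$. We measure heterogeneity by $\zeta^2=\sum_ip_i\|g_i\|^2$.

A run $X$ with effective learning rate $\eta_X$ has the *noise matrix*
$$
M_X=\frac{\eta_X}{2}\,GC_XG^\top .
$$
For two runs $A$ and $B$, put $\eta=\max(\eta_A,\eta_B)$ and
$$
a=\operatorname{tr}M_A,\qquad b=\operatorname{tr}M_B,\qquad F=F(M_A,M_B)=\operatorname{tr}\big(M_A^{1/2}M_BM_A^{1/2}\big)^{1/2}.
$$
The number $F$ is the *fidelity* of the two matrices. It satisfies $F^2\le ab$, with equality exactly when they are linearly dependent. Finally, define the polygon
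$$
\mathcal R(a,b,F)=\big\{(u,v)\in[0,a]\times[0,b]:\ (a-u+v)(b+u-v)\ge F^2\big\}.
$$

**Theorem 1 (Joint Range of the Floors).** *Fix two schemes. There are constants $\delta_0,c_0>0$, depending only on these schemes, such that the following holds for any runs $A$ and $B$ that use them.*

*(i) If the clients satisfy Assumption 1 and are strongly convex, and $\eta L\le\delta_0$, then*
$$
(\ell_A,\ell_B)\in\mathcal R(a+\rho,\ b+\rho,\ F),\qquad \rho=c_0(\eta L)^{1/4}\,\eta\zeta^2 .
$$

*(ii) Conversely, take any $L>0$ and any $G\in\mathbb R^{d\times n}$ with $Gp=0$. Every point of $\mathcal R(a,b,F)$ is a limit of pairs $(\ell_A,\ell_B)$ arising from $L$-smooth, strongly convex clients on $\mathbb R^{2d}$ whose gradients at the optimum are $(g_i,0)$.*

The natural scale of $a$, $b$ and $F$ is $\eta\zeta^2$, so $\rho$ is a lower-order term. It does not depend on $d$, on $K$, or on the strong convexity constant. The linearized theory predicts the single point $(a/2,b/2)$, which is the center of the polygon.

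The maximum of $u-v$ over $\mathcal R(a,b,F)$ is
$$
D=\frac{a-b+\sqrt{(a+b)^2-4F^2}}{2},\tag{2}
$$
and it is attained at $(D,0)$. Part (i) gives
$$
\ell_A-\ell_B\le D+\sqrt{\rho(a+b+\rho)}=D+O\big((\eta L)^{1/8}\eta\zeta^2\big).\tag{3}
$$
Part (ii) gives problems on which $\ell_A$ is arbitrarily close to $D$ while $\ell_B$ is arbitrarily close to zero. Thus $D$ is, to leading order, the exact worst-case cost of using $A$ instead of $B$.

When $M_A=cM_B$ with $c\le1$, the last constraint defining the polygon reduces to $0\le v-u\le b-a$. To leading order, the floor is therefore nondecreasing in the learning rate and nonincreasing in the number of sampled clients. For a diffusion with isotropic noise, the stationary law is a Gibbs measure, and the inequality $v-u\le b-a$ corresponds to the varentropy bound for log-concave laws [Fradelizi et al., 2016]. Theorem 1 needs no formula for the stationary law.

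Part (i) follows from an inequality that holds at every horizon and does not need strong convexity.

**Theorem 2 (Finite Horizon Comparison).** *Under Assumption 1, let runs $A$ and $B$ start at the same point, with $\eta L\le\delta_0$. For any $T_A,T_B\ge1$, put $\tau_X=\eta_XT_X$, $u=\ell_A(T_A)$ and $v=\ell_B(T_B)$. Then*
$$
(\tau_A-\tau_B)(u-v)\le\tau_Aa+\tau_Bb-2\sqrt{\tau_A\tau_B}\,F+c_1(\eta L)^{1/4}(\tau_A+\tau_B)(u+v+\eta\zeta^2),
$$
*where $c_1$ depends only on the two schemes.*

The proof advances the two runs at different speeds and couples their accumulated noise. By convexity, a higher loss for the faster run makes the squared distance between the runs decrease. This distance cannot become negative, so the loss difference is limited by the noise that the coupling fails to cancel. The speeds can be chosen to cancel the noise completely only when the noise matrices are proportional.

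For the converse, we place each noisy coordinate between two walls whose separation is a slow coordinate of the model. The noise pushes the walls apart, so different schemes settle at different separations. A convex cost on the separations then assigns to each scheme its prescribed floor.

Several ingredients are classical. Coupling diffusions through their covariances goes back at least to Chen and Li [1989]. The basis used in the converse is the optimal measurement of Fuchs and Caves [1995]. The fact that nonquadratic curvature turns centered noise into drift also underlies the FedAvg lower bounds of Glasgow et al. [2022].

### 3.2 Application to standard client sampling schemes

**Definition 2 (Domination).** Scheme $A$ *dominates* scheme $B$ if for every $\epsilon>0$ there is $\delta>0$ with the following property. Whenever both use the same $K,\eta_l,\eta_g$ on $L$-smooth, strongly convex clients with $\eta L\le\delta$, we have $\ell_A\le\ell_B+\epsilon\eta\zeta^2$.

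**Corollary 1 (Ranking).**

*(i) Scheme $A$ dominates scheme $B$ if and only if $C_A=cC_B$ for some $c\in[0,1]$. Otherwise, for any common $K,\eta_l,\eta_g$ and any $L$, the ratio $\ell_A/\ell_B$ is unbounded over $L$-smooth, strongly convex problems.*

*(ii) Take $k\ge2$ schemes with pairwise linearly independent centered covariances, listed in any order. For any learning rates, any $L$ and any $\Lambda>1$, some $L$-smooth, strongly convex problem has $\ell_{j+1}\ge\Lambda\ell_j>0$ for all $j<k$.*

The distinction survives the tuning of the learning rate at a finite horizon.

**Corollary 2 (Tuned Learning Rates).**

*(i) Let $C_A=cC_B$ with $0<c<1$, and take $\eta_A=\eta_B/\sqrt c$. Under Assumption 1 and for small enough $\eta_AL$, every common starting point and every $T$ satisfy*
$$
\ell_A(T)\le(1+\epsilon)\,\ell_B(T)+\epsilon\,\eta_A\zeta^2,\qquad\epsilon=O\big((\eta_AL)^{1/4}\big).
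$$
*The threshold and the implied constant depend only on the schemes.*

*(ii) Let $C_A$ and $C_B$ be linearly independent, and let $K=1$. For any $\eta_B,\eta_{\max},\Lambda>0$, there are a smooth strongly convex problem, a starting point and a horizon $T$ such that $\ell_A(T)\ge\Lambda\ell_B(T)>0$ for every $\eta_A\in(0,\eta_{\max}]$.*

A reduction of the covariance in the Loewner order limits the possible harm without excluding it.

**Corollary 3 (Loewner Order).** *If $M_A\preceq M_B$, then $D\le b/3$. The constant $1/3$ is attained.*

We now apply these results to Table 1, for $2\le m<n$.

**MD and Uniform sampling.** Their coefficients are proportional exactly when $p_i=1/n$ for all $i$. In that case Uniform sampling dominates MD sampling. For any other importances, each can be arbitrarily worse than the other. This remains true under the condition $\sum_ip_i^2\le1/(n-m+1)$, which orders the upper bounds of Fraboni et al. [2022].

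**Random group sampling.** This scheme dominates MD sampling for every $p$, and MD sampling does not dominate it. Like MD sampling, it uses only the importances, contacts at most $m$ clients, and has weights summing to one.

**The covariance assumption.** Among schemes whose weights sum to one, those that dominate MD sampling are exactly those with $\operatorname{Cov}(\omega_i,\omega_j)=-\alpha p_ip_j$ for $i\neq j$ and $\alpha\le1/m$. The covariance assumption of Fraboni et al. [2022] is therefore necessary for such a guarantee.

**Binomial sampling.** This scheme dominates Uniform sampling, with $c=(n-1)/n$. This includes the case $p_i=1/n$, where the Uniform weights sum to one and the Binomial weights do not. A random sum of weights is thus not in itself harmful to leading order.

**Clustered sampling.** Its covariance always satisfies $C_{Cl}\preceq C_{MD}$. However, if $C_{Cl}\neq0$ and some two clients never belong to the same cluster, it is not proportional to $C_{MD}$. The floor can then be arbitrarily many times that of MD sampling.

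## 4 Illustration with four clients

Take $n=4$, $m=2$, $p_i=1/4$, the clusters $\{1,2\}$ and $\{3,4\}$, and
$$
g_1=(\sqrt2,1),\quad g_2=(-\sqrt2,1),\quad g_3=(\sqrt2,-1),\quad g_4=(-\sqrt2,-1).
$$
With $A$ Clustered and $B$ MD, we get $a=F=\eta/2$ and $b=3\eta/4$. Hence $D=\eta/4=b/3$.

Table 2 compares the linearized prediction with the limiting floors of the problems of Theorem 1(ii) at the point $(D,0)$, for small $\eta L$. The entry for Uniform sampling follows from its domination of MD sampling.

| Sampling | $\operatorname{Var}(\omega_i)$ | $GCG^\top$ | Linearized floor | Floor on the extremal problems |
|---|---|---|---|---|
| MD | $3/32$ | $\operatorname{diag}(1,1/2)$ | $3\eta/8$ | $0$ |
| Uniform | $1/16$ | $\operatorname{diag}(2/3,1/3)$ | $\eta/4$ | $0$ |
| Clustered | $1/16$ | $\operatorname{diag}(1,0)$ | $\eta/4$ | $\eta/4$ |

*Table 2: Two equal reductions of variance with different effects.*

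Uniform and Clustered sampling have the same weight variances and the same gradient variance at the optimum. Both have weights summing to one, and both improve on MD sampling in the Loewner order. Only Uniform sampling dominates it.

## 5 Conclusion

We determined the joint range of the loss floors of two client sampling schemes on smooth convex problems. Variance reduction carries a guarantee on all such problems exactly when it preserves the shape of the centered covariance. This makes random group sampling a safe replacement for MD sampling.

The upper bounds hold up to a lower-order additive error, whose constant depends on the schemes and hence on $n$. The extremal problems are poorly conditioned, and we make no claim about how often reversals occur in practice. Finding the joint range under a bound on the condition number remains open.

## A Covariance Calculus

Let $G_0=I-p\mathbf 1^\top$. Then $G_0p=0$, $G_0^2=G_0$ and $G_0\omega=\omega-\bar\omega p$. In particular, $G_0CG_0^\top=C$.

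**The coefficients $\gamma_i$.** If $\operatorname{Cov}(\omega_i,\omega_j)=-\alpha p_ip_j$ for $i\ne j$, then $\operatorname{Cov}(\omega)=\operatorname{diag}(\gamma)-\alpha pp^\top$. Hence $C=G_0\operatorname{diag}(\gamma)G_0^\top$.

For injectivity, suppose that $G_0\operatorname{diag}(x)G_0^\top=0$. Testing against $e_i/p_i-e_j/p_j$ gives $x_i/p_i^2+x_j/p_j^2=0$ for all $i\ne j$. When $n\ge3$, this forces $x=0$.

If also $\bar\omega=1$, the rows of $\operatorname{Cov}(\omega)$ sum to zero. Then $\gamma_i=\alpha p_i$ and $C=\alpha(\operatorname{diag}p-pp^\top)$.

**MD, Uniform and Binomial sampling.** Fraboni et al. [2022] compute $\alpha=1/m$, $\alpha=\frac{n-m}{m(n-1)}$ and $\alpha=0$, respectively. MD weights sum to one. The other two schemes give weight $np_i/m$ to a sampled client, so $\operatorname{Var}(\omega_i)=(n/m-1)p_i^2$. This yields the first three rows of Table 1.

**Random group sampling.** Given the groups, $\omega_i$ has mean $p_i$. The product $\omega_i\omega_j$ has conditional mean $p_ip_j$ if $i$ and $j$ are in different groups, and is zero otherwise. So $\alpha_{RG}$ is the probability that two given clients share a group. With group sizes $n_k$,
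$$
\alpha_{RG}=\frac{\sum_kn_k(n_k-1)}{n(n-1)}\le\frac{\lceil n/m\rceil-1}{n-1}\le\frac1m.
$$
For $m\ge2$, the first inequality is strict if $m$ does not divide $n$, and the second is strict if it does.

**Clustered sampling.** With distributions $r_1,\dots,r_m$, we have $C_{Cl}=m^{-2}\sum_k(\operatorname{diag}r_k-r_kr_k^\top)$. Therefore
$$
C_{MD}-C_{Cl}=m^{-2}\sum_k(r_k-p)(r_k-p)^\top\succeq0 .
$$
If no $r_k$ gives positive mass to both $i$ and $j$, the $(i,j)$ entry of $C_{Cl}$ is zero, while that of $C_{MD}$ is not.

## B Comparison of Two Runs

### B.1 Notations

Let $f=\mathcal L-\mathcal L(\theta^*)$. For a run $X$, let $\theta_{i,k}$ be the $k$-th local iterate of client $i$ started at $\theta$, and let
$$
d_i(\theta)=\frac1K\sum_{k=0}^{K-1}\nabla\mathcal L_i(\theta_{i,k}).
$$
Update (1) becomes $\theta^{t+1}=\theta^t-\eta_X\sum_i\omega^t_id_i(\theta^t)$. Note that $K\eta_l\le\eta_X\le\eta$. We set
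$$
\delta=\eta L,\qquad h=\eta\,\delta^{-1/2},\qquad\text{so that}\quad hL=\eta/h=\delta^{1/2}.
$$

In Appendix B, the constants in $\lesssim$ and $O(\cdot)$ depend only on the two schemes, and $\delta\le\delta_0\le1$ with $\delta_0$ sufficiently small. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ and $S_N=\sum_{t<N}(\omega^t-\bar\omega^tp)$.

The weights are bounded and each $p_i$ is positive. Hence $\|G\|\lesssim\zeta$, $a+b\lesssim\eta\zeta^2$, and for all vectors $v_i$,
$$
\Big\|\sum_i\omega_iv_i\Big\|^2\lesssim\sum_ip_i\|v_i\|^2.\tag{4}
$$

We use two published facts about the quadratic Wasserstein distance $W_2$. First, for positive semidefinite $P$ and $Q$ [Givens and Shortt, 1984],
$$
W_2^2\big(\mathcal N(0,P),\mathcal N(0,Q)\big)=\operatorname{tr}P+\operatorname{tr}Q-2F(P,Q).\tag{5}
$$
Applied to $M_A/a$ and $M_B/b$ when $a,b>0$, this shows that $F^2\le ab$, with equality exactly for linearly dependent matrices.

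Second, consider $N$ i.i.d. centered vectors with identity covariance and a finite fourth moment. Their sum divided by $\sqrt N$ is within $c/\sqrt N$ of the standard Gaussian in $W_2$, where $c$ depends only on their law [Bonis, 2020]. After whitening on the range of $C$, this gives
$$
W_2\big(S_N,\mathcal N(0,NC)\big)\lesssim1\qquad\text{for all }N\ge0.\tag{6}
$$

### B.2 Useful Lemmas

**Lemma 1.** *Under Assumption 1, each $d_i$ is $L$-Lipschitz, and for all $\theta,x,y,z$,*
$$
\|\nabla f(\theta)\|^2\le\sum_ip_i\|\nabla\mathcal L_i(\theta)-g_i\|^2\le2Lf(\theta),\tag{7}
$$
$$
\|\theta_{i,k}-\theta\|\le\eta\|\nabla\mathcal L_i(\theta)\|,\tag{8}
$$
$$
\langle\nabla\mathcal L_i(y),x-z\rangle\ge\mathcal L_i(x)-\mathcal L_i(z)-\tfrac L2\|y-x\|^2.\tag{9}
$$

*Proof.* These facts are standard. The first part of (7) is Jensen's inequality. The second is the average over $i$ of
$$
\|\nabla\mathcal L_i(\theta)-g_i\|^2\le2L\big(\mathcal L_i(\theta)-\mathcal L_i(\theta^*)-\langle g_i,\theta-\theta^*\rangle\big).
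$$
A local gradient step is nonexpansive because $\eta_lL\le1$. Thus $d_i$ is $L$-Lipschitz, and successive local steps have nonincreasing length, which gives (8). For (9), subtract the convexity lower bound on $\mathcal L_i(z)$ from the smoothness upper bound on $\mathcal L_i(x)$, both taken at $y$. ∎

**Lemma 2.** *If the clients are also $\mu$-strongly convex, one round contracts $W_2^2$ by the factor $1-\eta_X\mu/(2K)$. Hence there is a unique stationary law with a finite second moment, and $\ell_X$ is the mean of $f$ under this law.*

*Proof.* Start client $i$ at $\theta$ and at $\theta'$, and put $\Delta_k=\nabla\mathcal L_i(\theta_{i,k})-\nabla\mathcal L_i(\theta'_{i,k})$. Since $\theta-\theta'=\theta_{i,k}-\theta_{i,k}'+\eta_l\sum_{j<k}\Delta_j$,
$$
\sum_k\langle\theta-\theta',\Delta_k\rangle\ge\sum_k\langle\theta_{i,k}-\theta'_{i,k},\Delta_k\rangle-\frac{\eta_l}2\sum_k\|\Delta_k\|^2\ge\frac12\sum_k\langle\theta_{i,k}-\theta'_{i,k},\Delta_k\rangle .
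$$
The last step uses cocoercivity. Consequently, $\langle\theta-\theta',d_i(\theta)-d_i(\theta')\rangle$ is at least $\|d_i(\theta)-d_i(\theta')\|^2/(2L)$, and at least $\mu\|\theta-\theta'\|^2/(2K)$.

Use the same weights from both starting points. By (4), the expected squared distance after one round is at most
$$
\|\theta-\theta'\|^2-\eta_X\big(2-O(\delta)\big)\sum_ip_i\langle\theta-\theta',d_i(\theta)-d_i(\theta')\rangle .
$$
This gives the contraction. The remaining claims follow from the fixed point theorem and the quadratic growth of $f$. ∎

**Lemma 3 (One Block of Rounds).** *Start run $X$ at a point $x$, let $\eta_XN\le3h$, and put $q=f(x)+\eta\zeta^2$. For all $t\le N$ and all $z$,*
$$
\|\theta^t-x+\eta_XGS_t\|_{L^2}\lesssim\delta^{1/4}\sqrt{hq},\tag{10}
$$
$$
|\mathbb Ef(\theta^t)-f(x)|\lesssim\delta^{1/4}q,\tag{11}
$$
$$
\mathbb E\langle\theta^N-x,\,x-z\rangle\le-\eta_XN\big(f(x)-f(z)\big)+O(\delta^{1/2}hq).\tag{12}
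$$

*Proof.* By (7) and (8),
$$
\Big(\sum_ip_i\|d_i(x)-g_i\|^2\Big)^{1/2}\le\sqrt{2Lf(x)}+\delta\big(\zeta+\sqrt{2Lf(x)}\big)\lesssim\sqrt{Lq}.
$$
Since $Gp=0$, the vector in (10) equals
$$
r_t=-\eta_X\sum_{s<t}\sum_i\omega_i^s\big(d_i(\theta^s)-g_i\big).
$$
Let $U=\max_{t\le N}\|\theta^t-x\|_{L^2}$. By (4) and the Lipschitz property of $d_i$,
$$
\|r_t\|_{L^2}\lesssim h\big(\sqrt{Lq}+LU\big)=\delta^{1/4}\sqrt{hq}+\delta^{1/2}U .
$$
Moreover, $\|\eta_XGS_t\|_{L^2}^2=2\eta_Xt\operatorname{tr}M_X\lesssim hq$. It follows that $U\lesssim\sqrt{hq}+\delta^{1/2}U$, so $U\lesssim\sqrt{hq}$. This proves (10).

By smoothness and (7),
$$
|\mathbb Ef(\theta^t)-f(x)|\le\sqrt{2Lf(x)}\,U+\tfrac L2U^2\lesssim\delta^{1/4}q,
$$
which is (11).

Let $\theta^t_{i,k}$ be the local iterates started at $\theta^t$, defined for every client whether or not it is sampled. By (7), (8) and (11),
$$
\sum_ip_i\,\mathbb E\|\theta^t_{i,k}-x\|^2\lesssim U^2+\eta^2(\zeta^2+Lq)\lesssim hq .
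$$
Unbiasedness gives $\mathbb E[\theta^N-x]=-\eta_X\sum_{t<N}\sum_ip_i\,\mathbb Ed_i(\theta^t)$. Apply (9) with $y=\theta^t_{i,k}$ to each gradient in this sum. The total error is $O(h\cdot Lhq)=O(\delta^{1/2}hq)$, which proves (12). ∎

The error in (12) does not depend on $\|x-z\|$. This is why the condition number does not enter our bounds.

### B.3 Proof of Theorem 2

The statement is symmetric in the two runs, so assume $\tau_A\ge\tau_B$. By (5), the quantity $\tau_Aa+\tau_Bb-2\sqrt{\tau_A\tau_B}F$ is nonnegative.

If $\tau_A<h$, then (11) shows that both $u$ and $v$ are within $O(\delta^{1/4}(f(\theta^0)+\eta\zeta^2))$ of $f(\theta^0)$. Hence $|u-v|\lesssim\delta^{1/4}(u+v+\eta\zeta^2)$, and the claim follows. We now assume $\tau_A\ge h$.

**Splitting into blocks.** Let $J=\lfloor\tau_A/h\rfloor$ and $h_X=\tau_X/J\le2h$. For $0\le j<J$, block $j$ of run $X$ starts at round $t_{X,j}=\lfloor jT_X/J\rfloor$. It contains $N_{X,j}=t_{X,j+1}-t_{X,j}$ rounds, possibly none. We have
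$$
|N_{X,j}-h_X/\eta_X|\le1,\qquad\eta_XN_{X,j}\le3h .
$$

Let $\hat u$ and $\hat v$ be the averages of $\mathbb Ef$ over the $J$ block starts of $A$ and of $B$. We can write $\ell_X(T_X)=\int_0^1\mathbb Ef(\theta^{\lfloor sT_X\rfloor})\,ds$. For $s\in[j/J,(j+1)/J)$, the index $\lfloor sT_X\rfloor$ lies between $t_{X,j}$ and $t_{X,j+1}$. Therefore (11) gives
$$
|u-\hat u|\lesssim\delta^{1/4}(\hat u+\eta\zeta^2),\qquad|v-\hat v|\lesssim\delta^{1/4}(\hat v+\eta\zeta^2).\tag{13}
$$

**Coupling the noise.** Fix a block index $j$. Let $Z_X$ be $\eta_XG$ times the sum of the vectors $\omega^t-\bar\omega^tp$ over block $j$ of run $X$. Since $|\sqrt{N_{X,j}}-\sqrt{h_X/\eta_X}|\le1$, equation (6) gives
$$
W_2\big(Z_X,\mathcal N(0,2h_XM_X)\big)\lesssim\eta\zeta=\delta^{1/4}\sqrt{h\eta\zeta^2}.
$$
By (5) and the triangle inequality, there is a coupling with
$$
\|Z_A-Z_B\|_{L^2}\le\beta+O\big(\delta^{1/4}\sqrt{h\eta\zeta^2}\big),\qquad\beta^2=2\big(h_Aa+h_Bb-2\sqrt{h_Ah_B}\,F\big).\tag{14}
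$$
Note that $\beta^2\lesssim h\eta\zeta^2$.

Draw $(Z_A,Z_B)$ from this coupling. Then draw the weights of block $j$ of each run $X$ from their conditional law given $Z_X$. Do this independently for each $j$. Each run then has i.i.d. weights with the correct law, and the weights of block $j$ are independent of both of its starting points.

**Bounding one block.** Condition on the starting points $x$ of $A$ and $x'$ of $B$. Let $\Delta_A,\Delta_B$ be the displacements over the block, and let $q=f(x)+f(x')+\eta\zeta^2$. By (10) and (14),
$$
\mathbb E\|\Delta_A-\Delta_B\|^2\le\beta^2+O(\delta^{1/4}hq).
$$
Apply (12) to $A$ with $z=x'$, and to $B$ with $z=x$. Replacing $\eta_XN_{X,j}$ by $h_X$ costs at most $\eta q=\delta^{1/2}hq$. Thus
$$
\mathbb E\langle\Delta_A-\Delta_B,\,x-x'\rangle\le-(h_A-h_B)\big(f(x)-f(x')\big)+O(\delta^{1/2}hq).
$$
Over the block, the expected squared distance between the runs therefore increases by at most
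$$
-2(h_A-h_B)\big(f(x)-f(x')\big)+\beta^2+O(\delta^{1/4}hq).
$$

**Summing over blocks.** The squared distance starts at zero and remains nonnegative. Since $Jh\le\tau_A$, we obtain
$$
(\tau_A-\tau_B)(\hat u-\hat v)\le\tau_Aa+\tau_Bb-2\sqrt{\tau_A\tau_B}\,F+O\big(\delta^{1/4}\tau_A(\hat u+\hat v+\eta\zeta^2)\big).
$$
By (13), we may replace $\hat u,\hat v$ by $u,v$ at the cost of a larger constant. ∎

### B.4 Proof of Theorem 1(i)

Start run $A$ from its stationary law. Take $N=\lceil h/\eta_A\rceil$, so that $h\le\eta_AN\le2h$. Using (10), and (12) with $z=\theta^*$,
$$
0=\mathbb E\|\theta^N-\theta^*\|^2-\mathbb E\|\theta^0-\theta^*\|^2\le2\eta_AN(a-\ell_A)+O\big(\delta^{1/4}h(\ell_A+\eta\zeta^2)\big).
$$
Hence $\ell_A\lesssim\eta\zeta^2$, and $\ell_A\le a+\rho$ if $c_0$ is large enough. The same argument gives $\ell_B\le b+\rho$.

Fix $s,t>0$. In Theorem 2, let $T_A,T_B\to\infty$ with $\tau_A/\tau_B\to s^2/t^2$. After enlarging $c_0$, we get
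$$
s^2(a+\rho-\ell_A+\ell_B)+t^2(b+\rho+\ell_A-\ell_B)\ge2stF .
$$
Both brackets are nonnegative, and $s,t$ are arbitrary. The product of the brackets is therefore at least $F^2$. ∎

Inequality (3) is now proved. Applying it in both directions shows that
$$
M_A=M_B\quad\Longrightarrow\quad|\ell_A-\ell_B|\lesssim(\eta L)^{1/8}\eta\zeta^2 .\tag{15}
$$

## C Problems with Prescribed Floors

### C.1 Intermediary Theorem

**Theorem 3.** *Fix finitely many runs, a matrix $G\in\mathbb R^{d\times n}$ with $Gp=0$, and an orthonormal basis of $\mathbb R^d$. Let $a_{X,j}$ be the diagonal entries of $M_X$ in this basis. Suppose that numbers $u_X$ and vectors $y^X\in(0,\infty)^d$ satisfy*
$$
0<u_X<\operatorname{tr}M_X,\qquad u_Y>u_X+\sum_ja_{X,j}\Big(\frac{y^Y_j}{y^X_j}-1\Big)\quad\text{for all }Y\ne X.\tag{16}
$$
*Then for all $L,\epsilon>0$ there are $L$-smooth, strongly convex clients on $\mathbb R^{2d}$, with gradients $(g_i,0)$ at the optimum, such that $|\ell_X-u_X|\le\epsilon$ for every run $X$.*

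*Proof.* We work in the given basis, and $\eta$ denotes the largest effective learning rate. We are free to decrease $L$. We may thus assume that, for every scheme involved, $\eta L\le\delta_0$, $\eta L\bar\omega\le1$ almost surely, and $2\eta L\,\mathbb E\bar\omega^2\le1$.

Replacing a run by the run with $K=1$, the same scheme and the same effective learning rate preserves its noise matrix. By (15), this changes its floor by at most $\epsilon/3$ once $L$ is small enough. So it suffices to treat $K=1$, with accuracy $2\epsilon/3$.

**Step 1: the force on a fixed wall.** Put $\lambda=L/4$. For large $R$, define the convex function
$$
W(x,y)=\frac\lambda2\Big[(x-Ry)_+^2+(-x-Ry)_+^2\Big]+\frac{x^2}{2R^3},\qquad x,y\in\mathbb R .
$$
Fix a run $X$, a coordinate $j$ and $y>0$. Let $\xi=(G\omega)_j$ and $\bar g=\max_i\|g_i\|$. Then
$$
\mathbb E\xi=0,\qquad\tfrac{\eta_X}2\,\mathbb E\xi^2=a_{X,j},\qquad|\xi|\le\bar\omega\bar g .
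$$
Consider the scalar chain
$$
\chi^{+}=\chi-\eta_X\big(\bar\omega\,\partial_xW(\chi,y)+\xi\big).\tag{17}
$$
This random map is nondecreasing. Its Lipschitz constant is at most $1-\eta_X\bar\omega R^{-3}$, which has mean $\varrho<1$. It moves both endpoints of the interval $\{|\chi|\le Ry+\bar g/\lambda\}$ inwards, and so maps this interval into itself. The chain therefore has a unique stationary law on the interval.

Let $\chi$ have this law, and let $P=(|\chi|-Ry)_+\le\bar g/\lambda$. The stationarity of $\mathbb E\chi^2$ gives
$$
\lambda Ry\,\mathbb EP+\lambda\,\mathbb EP^2+R^{-3}\,\mathbb E\chi^2=\frac{\eta_X}2\,\mathbb E\big(\bar\omega\,\partial_xW(\chi,y)+\xi\big)^2.\tag{18}
$$
The right side stays bounded as $R\to\infty$. Hence $\mathbb EP=O(1/R)$ and, since $P$ is bounded, $\mathbb EP^2=O(1/R)$. Also $R^{-3}\chi^2=O(1/R)$. It follows that $\mathbb E(\partial_xW)^2\to0$, so the right side of (18) tends to $a_{X,j}$. Since $\partial_yW=-\lambda RP$, we conclude that
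$$
\mathbb EW(\chi,y)\to0,\qquad-\mathbb E\,\partial_yW(\chi,y)\to\frac{a_{X,j}}{y}\qquad(R\to\infty).\tag{19}
$$

**Step 2: the cost of the separations.** Let $\pi^X_j$ be the value of $-\mathbb E\,\partial_yW$ for run $X$, coordinate $j$ and $y=y_j^X$. Add an index $0$ with $y^0=0$, $\pi^0=0$ and $u_0=0$. By (16) and (19), for large $R$,
$$
u_Y>u_X+\langle\pi^X,y^Y-y^X\rangle\quad\text{for all distinct }X,Y,\text{ including }0.\tag{20}
$$
Fix such an $R$, large enough that also $R^{-3}\le L/4$ and $\sum_j\mathbb EW(\chi_j,y_j^X)\le\epsilon/3$ for every run.

Consider the function
$$
y\mapsto\max_X\Big[u_X+\langle\pi^X,y-y^X\rangle+\frac\nu2\|y-y^X\|^2\Big].
$$
For small $\nu>0$, (20) shows that term $X$ is the strict maximum near $y^X$. The function equals $\frac\nu2\|y\|^2$ plus a maximum of finitely many affine functions. Convolve that maximum with a smooth symmetric probability density of small support. This preserves convexity and leaves the function unchanged near each $y^X$.

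We obtain a strongly convex function $\varphi$ with a Lipschitz gradient and
$$
\varphi(y^X)=u_X,\qquad\nabla\varphi(y^X)=\pi^X .
$$
In particular, $\varphi$ attains its minimum $0$ at the origin.

**Step 3: the clients.** Define
$$
H(x,y)=\sum_jW(x_j,y_j)+\varphi(y),\qquad\mathcal L_i(x,z)=H(x,\kappa z)+\langle g_i,x\rangle,
$$
where $\kappa>0$ is small. The function $H$ has a Lipschitz gradient and is $\mu_H$-strongly convex for some $\mu_H>0$. Its minimum is $0$, at the origin.

The global loss is $f(x,z)=H(x,\kappa z)$, and the client gradients at its minimizer are $(g_i,0)$. Each client loss is strongly convex. Its smoothness constant is at most $2\lambda+R^{-3}+O(\kappa^2)$, which is at most $L$ for small $\kappa$.

**Step 4: the separations stay near $y^X$.** Fix a run $X$. From here on, constants may depend on everything except $\kappa$, the round, and the lag $s$ introduced below. Write $\theta^t=(x_t,z_t)$ and $y_t=\kappa z_t$. Then
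$$
y_{t+1}=y_t-\eta_X\kappa^2\bar\omega^t\,\nabla_yH(x_t,y_t).\tag{21}
$$

Let $\chi_t\in\mathbb R^d$ be the stationary chain whose $j$-th coordinate follows (17) with $y=y^X_j$, driven by the same weights as $\theta^t$. Put $\Theta^t=(\chi_t,y^X/\kappa)$. We start at $\theta^0=\Theta^0$, which does not affect the floor. Define
$$
e_t=(x_t-\chi_t,\ y_t-y^X),\qquad w_t=\nabla_yH(\chi_t,y^X).
$$

The vector $w_t$ is a bounded Lipschitz function of $\chi_t$, with mean $-\pi^X+\nabla\varphi(y^X)=0$. Let $\mathcal F_t$ be the history before $\omega^t$ is drawn. The contraction of (17) gives
$$
\big\|\mathbb E[w_t\mid\mathcal F_{t-s}]\big\|=O(\varrho^s).\tag{22}
$$

The difference between the two processes satisfies
$$
\theta^{t+1}-\Theta^{t+1}=\theta^t-\Theta^t-\eta_X\bar\omega^t\big[\nabla f(\theta^t)-\nabla f(\Theta^t)+(0,\kappa w_t)\big].
$$
The quantity $\langle\nabla f(\theta^t)-\nabla f(\Theta^t),\theta^t-\Theta^t\rangle$ is at least $\mu_H\|e_t\|^2$, by the strong convexity of $H$. It is also at least $\|\nabla f(\theta^t)-\nabla f(\Theta^t)\|^2/L$. Expanding the square and using $2\eta L\,\mathbb E\bar\omega^2\le1$ gives
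$$
\mathbb E\|\theta^{t+1}-\Theta^{t+1}\|^2\le\mathbb E\|\theta^t-\Theta^t\|^2-\eta_X\mu_H\,\mathbb E\|e_t\|^2-2\eta_X\,\mathbb E\langle w_t,y_t-y^X\rangle+O(\kappa^2).\tag{23}
$$

Let $\Xi^2=\limsup_T\frac1T\sum_{t<T}\mathbb E\|e_t\|^2$, which is finite by Lemma 2. For $t\ge s$, split
$$
y_t-y^X=(y_{t-s}-y^X)+(y_t-y_{t-s}).
$$
By (22), the first part contributes $O(\varrho^s\,\mathbb E\|e_{t-s}\|)$ to the expected inner product in (23). By (21), the second part has norm $O\big(\kappa^2\sum_{r=t-s}^{t-1}(1+\|e_r\|)\big)$. Averaging (23) over $t$ yields, for every $s\ge1$,
$$
\Xi^2=O\big(\varrho^s\,\Xi+s\kappa^2(1+\Xi)\big).
$$
Taking $s=\lceil1/\kappa\rceil$ shows that $\Xi\to0$ as $\kappa\to0$.

Finally, $H$ is smooth and $\chi_t$ is bounded, so
$$
\ell_X=\mathbb EH(\chi_0,y^X)+O(\Xi+\Xi^2).
$$
By Step 2, the first term lies in $[u_X,u_X+\epsilon/3]$. Choosing $\kappa$ small enough for all runs completes the proof. ∎

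### C.2 Proof of Theorem 1(ii)

**Main case.** Suppose that $a,b>0$ and $M_A\ne M_B$. By (5), $a+b>2F$. The point $(a/2,b/2)$ then satisfies all the inequalities defining $\mathcal R$ strictly. Since $\mathcal R$ is the intersection of a rectangle and a strip, such points are dense in it. It suffices to treat $(u,v)$ with
$$
0<u<a,\qquad0<v<b,\qquad(a-u+v)(b+u-v)>F^2 .
$$

Let $P=M_A+\iota I$, $Q=M_B+\iota I$ and $F_\iota=F(P,Q)$. Choose $\iota>0$ so small that the last inequality holds with $F_\iota$ in place of $F$. There is then $s>0$ such that
$$
sF_\iota<a-u+v,\qquad F_\iota/s<b+u-v .
$$
The positive definite matrix
$$
V=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}
$$
satisfies $VPV=Q$, and so $\operatorname{tr}(PV)=\operatorname{tr}(QV^{-1})=F_\iota$.

Take an orthonormal eigenbasis of $V$. Let $y^A=(1,\dots,1)$, and let $y^B$ list the eigenvalues of $sV$. Then
$$
\sum_ja_{A,j}\frac{y_j^B}{y_j^A}=s\operatorname{tr}(M_AV)<a-u+v,\qquad\sum_ja_{B,j}\frac{y_j^A}{y_j^B}=\frac1s\operatorname{tr}(M_BV^{-1})<b+u-v .
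$$
These are the conditions (16) with $u_A=u$ and $u_B=v$, so Theorem 3 applies.

**Degenerate cases.** We again take $L$ as small as needed.

- If $M_A=M_B\neq0$, then $\mathcal R$ is the diagonal of $[0,a]^2$. Apply Theorem 3 to run $A$ alone, and then (15).
- If $M_B=0\ne M_A$, then $\mathcal R=[0,a]\times\{0\}$. Apply Theorem 3 to $A$ alone. Part (i) gives $\ell_B\le\rho$. The case $M_A=0\neq M_B$ is symmetric.
- If both matrices vanish, then $\mathcal R=\{(0,0)\}$. Apply part (i) to $\mathcal L_i(x,z)=\frac L2\|(x,z)\|^2+\langle g_i,x\rangle$. ∎

## D Proofs of the Corollaries

### D.1 Corollary 1

(i) Equation (2) can be written as
$$
2D=a-b+\sqrt{(a-b)^2+4(ab-F^2)}.
$$
Hence $D=0$ exactly when $a\le b$ and $F^2=ab$, that is, when $M_A=cM_B$ for some $c\in[0,1]$.

If $C_A=cC_B$ with $c\in[0,1]$, then $D=0$ for every $G$, and (3) gives domination. Otherwise take $G=G_0$, so that $M_X=\eta C_X/2$. Then $D/(\eta\zeta^2)$ is a positive constant. Theorem 1(ii) at $(D,0)$, which holds for every $L$, rules out domination and makes the ratio unbounded.

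(ii) Take $G=G_0$ and a uniformly random orthonormal basis. A nonzero quadratic form vanishes only on a null subset of the sphere. Therefore, almost surely, the probability vectors $(a_{X,j}/\operatorname{tr}M_X)_j$ have positive entries and are pairwise distinct. Fix such a basis and put
$$
y_j^X=\sqrt{a_{X,j}/\operatorname{tr}M_X}.
$$
The $y^X$ are distinct unit vectors. For $Y\ne X$,
$$
\sum_ja_{X,j}\Big(\frac{y_j^Y}{y_j^X}-1\Big)=\operatorname{tr}M_X\,\big(\langle y^X,y^Y\rangle-1\big)<0 .
$$
Hence all sufficiently small positive numbers $u_X$ satisfy (16). Choose them with successive ratios $2\Lambda$ and apply Theorem 3. ∎

### D.2 Corollary 2

(i) With $T_A=T_B=T$, we have $\tau_A=\tau_B/\sqrt c$ and $\tau_AM_A=\tau_BM_B$. The first three terms on the right of Theorem 2 cancel. Divide by $\tau_A-\tau_B>0$ and rearrange.

(ii) Fix $0<\iota\le1/12$ with $\iota\eta_B\le\eta_{\max}$, and take $G=G_0$. Compare $A$ at rate $\iota\eta_B$ with $B$ at rate $\eta_B$. The noise matrices are linearly independent, so $D>0$.

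By Theorem 1(ii), there are problems with arbitrarily small $L$ on which the first floor is at least $D/2$ and the second is at most $\iota D$. Now apply (3) to scheme $A$ at the two rates $\iota\eta_B$ and $\eta_A$. For small enough $L$, it shows that the floor of $A$ is at least $D/3$ for every $\eta_A\in[\iota\eta_B,\eta_{\max}]$.

Start at the optimum. The contraction in Lemma 2 and the bound on the floors are uniform over this range of rates. For large $T$, we thus have $\ell_A(T)\ge D/4$ throughout the range, and $\ell_B(T)\le2\iota D$.

To handle smaller rates, add one coordinate $s$ with loss $\nu s^2/2$ for every client. Take $\nu=1/(4\iota\eta_BT)$ and an initial value with $\nu s_0^2/2=D$. Each round multiplies the expected loss of this coordinate by $\mathbb E(1-\eta_X\nu\bar\omega)^2$. For large $T$, this factor lies between $1-2\eta_X\nu$ and $1-\eta_X\nu$.

If $\eta_A\le\iota\eta_B$, the new coordinate contributes at least $D/2$ to $\ell_A(T)$. It contributes at most $D/(\eta_B\nu T)=4\iota D$ to $\ell_B(T)$. Hence
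$$
\frac{\ell_A(T)}{\ell_B(T)}\ge\frac1{24\iota}\qquad\text{for every }\eta_A\in(0,\eta_{\max}].
$$
Taking $\iota\le1/(24\Lambda)$ concludes the proof. ∎

### D.3 Corollary 3

If $b=0$, then $D=0$, so assume $b>0$. From $M_A\preceq M_B$ we get $M_A^{1/2}M_BM_A^{1/2}\succeq M_A^2$. The square root is operator monotone, so $F\ge a$.

Since $(a-D)(b+D)=F^2$, it follows that
$$
a^2-a(b+D)+D(b+D)\le0 .
$$
The discriminant of this quadratic in $a$ must be nonnegative. This gives $b+D\ge4D$, that is, $D\le b/3$. The example of Section 4 attains equality. ∎
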